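# Fitting the smallest enclosing Bregman ball in nearly linear time, for every divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Nielsen asked whether the Bădoiu-Clarkson approximation of the smallest enclosing ball extends to all Bregman divergences. Their guarantee depends on the Hessian of the generator, and so do the later Frank-Wolfe bounds. We remove this dependence. For any Bregman divergence and any $m$ points in dimension $d$, a deterministic algorithm finds a ball of radius at most $1+\varepsilon$ times the optimum in $O(md\,\varepsilon^{-2}\log^3 m)$ operations, with an absolute constant. A randomized version needs $\tilde O(md/\varepsilon+\min\{m,d\}\,d/\varepsilon^2)$ operations and $\tilde O(\min\{m,d\}/\varepsilon^2)$ inversions of the gradient. We also prove that $\Omega(\min\{m,d\})$ inversions are necessary for any constant ratio.

## 1 Introduction

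Suppose that a set $\mathcal S$ of $m$ points of $\mathbb R^d$ has to be represented by a single point, and that the loss is measured by a Bregman divergence $D_F$. One may look for:

(1.) the point whose *mean* loss over $\mathcal S$ is least;

(2.) the point whose *worst* loss over $\mathcal S$ is least.

A single average solves problem (1.), whatever the divergence [3]. Problem (2.) asks for the center of the *smallest enclosing Bregman ball* (SEBB), whose radius we write $r^*$. For the squared Euclidean distance $L_2^2$, the algorithm BC of Bădoiu and Clarkson reaches radius $(1+\varepsilon)r^*$ in time $O(md/\varepsilon^2)$ [2]. Later methods take $O(md/\varepsilon)$ [8] and $\tilde O(md/\sqrt\varepsilon)$ [1].

Nock and Nielsen [18] gave two extensions of BC to arbitrary divergences, MBC and BBC. Their main result (Lemma 3 of [18]) bounds the symmetrized divergence between the output of MBC and each data point by $(1+\varepsilon)^2r'^*/f$. Here $r'^*$ is the squared Euclidean radius of the gradients of the data, and $f$ is a lower bound on the Hessian of $F$. This does not give radius $(1+\varepsilon)r^*$. The evidence for BBC is experimental.

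Later work offers exact LP-type algorithms, suited to moderate dimensions, and Frank-Wolfe approximations [16, 17]. The Frank-Wolfe analysis [8] gives time $O(\kappa\,md/\varepsilon)$, where $\kappa$ is the ratio of the extreme eigenvalues of the Hessian over the region explored. This ratio is unbounded for the Kullback-Leibler, Itakura-Saito and power divergences. Interior point methods for tall problems [5, 14] reach high accuracy in time $md+\mathrm{poly}(d)$, up to logarithms, but they need explicit barriers and their logarithms involve the conditioning of the input.

The closest earlier work that avoids all conditioning is on min-max resource sharing [10, 11]. Those algorithms can be applied to (2.), with weighted versions of (1.) as subproblems. They then make $\tilde O(m/\varepsilon^2)$ passes over the data, for a time $\tilde O(m^2d/\varepsilon^2)$.

In this paper, we give two algorithms that reach radius $(1+\varepsilon)r^*$ for every Bregman divergence. Their operation counts are

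$$O\!\left(\frac{md\log^3m}{\varepsilon^2}\right)\ \text{ (deterministic)}\qquad\text{and}\qquad \tilde O\!\left(\frac{md}{\varepsilon}+\frac{\min\{m,d\}\,d}{\varepsilon^2}\right)\ \text{ (randomized).}$$

In our bounds, the constants are absolute and $\tilde O$ hides only powers of $\log(m/\varepsilon)$. Up to logarithms, the first bound is the original Euclidean bound of BC. The second is the Euclidean Frank-Wolfe bound as soon as $m\ge d/\varepsilon$. To our knowledge, no algorithm running in nearly linear time in all dimensions was known to achieve even a constant ratio for all divergences. For $L_2^2$ itself, specialized methods such as [1] remain faster.

Several ingredients are borrowed. Exponential weights with steps of variable length come from Garg and Könemann [10]. Running that scheme on approximate weights is the idea of [6, 13, 19]. Trees of summed feature vectors are used for sampling in [4], and our Lemma 2 is a tree version of the greedy cup-emptying bound of [9]. Lemma 4 combines memoryless random shifts [15] with the kind of counting argument behind Clarkson's sampling [7]. Our main observation is that Bregman divergences are both nonnegative and linear in a lifted center. Together, these two facts let us follow all $m$ weights at cost $O(d\log m)$ per step instead of $O(md)$.

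Section 2 sets up notation. Section 3 presents and analyzes the two algorithms. Section 4 gives lower bounds, and Section 5 treats the dual balls.

## 2 Definitions

Vectors are in bold face. Let $\mathcal X\subseteq\mathbb R^d$ be open and convex, and let $F:\mathcal X\to\mathbb R$ be strictly convex and differentiable, with gradient $\nabla_F$. Its Bregman divergence is

$$D_F(\mathbf c,\mathbf s)=F(\mathbf c)-F(\mathbf s)-\langle\mathbf c-\mathbf s,\nabla_F(\mathbf s)\rangle\ \ge 0 .$$

We assume that $\nabla_F(\mathcal X)$ is convex, so that the averages used by MBC and BBC exist. The map $\nabla_F$ is continuous and injective, so its image is open and its inverse is continuous, by invariance of domain. No second derivative is needed.

The data are $\mathbf s_1,\dots,\mathbf s_m\in\mathcal X$. Repetitions are allowed, but the points are not all equal. Throughout, $0<\varepsilon\le1$ and $h=\lceil\log_2m\rceil$. We put

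$$D_i(\mathbf c)=D_F(\mathbf c,\mathbf s_i),\qquad R(\mathbf c)=\max_iD_i(\mathbf c),\qquad r^*=\inf_{\mathbf c\in\mathcal X}R(\mathbf c).$$

Each $D_i$ is convex, and $\sum_iD_i(\mathbf c)>0$ for all $\mathbf c$. With $\mathbf x_i=\nabla_F(\mathbf s_i)$ and $b_i=\langle\mathbf x_i,\mathbf s_i\rangle-F(\mathbf s_i)$, we have

$$D_i(\mathbf c)=\langle\mathbf a_i,\boldsymbol\phi(\mathbf c)\rangle,\quad\text{where}\quad \mathbf a_i=(1,-\mathbf x_i,b_i),\quad\boldsymbol\phi(\mathbf c)=(F(\mathbf c),\mathbf c,1)\in\mathbb R^{d+2}.\tag{1}$$

An algorithm receives $\mathbf s_i$, $\mathbf x_i$ and $F(\mathbf s_i)$ for all $i$. It may then make *queries*: it submits $\mathbf y\in\nabla_F(\mathcal X)$ and obtains $\mathbf c=\nabla_F^{-1}(\mathbf y)$ and $F(\mathbf c)$. We count queries and *operations*, by which we mean exact arithmetic, comparisons, exponentials and logarithms of reals. A query takes $O(d)$ operations for the $L_2^2$, Kullback-Leibler, Itakura-Saito and power divergences.

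For weights $\mathbf w\ge\mathbf 0$ of sum $W>0$, the *functional average* of [18] and its mean loss are

$$\mathbf c(\mathbf w)=\nabla_F^{-1}\Big(\frac1W\sum_iw_i\mathbf x_i\Big),\qquad J(\mathbf w)=\frac1W\sum_iw_iD_i(\mathbf c(\mathbf w)).$$

Given $\sum_iw_i\mathbf a_i$, both are obtained with one query and $O(d)$ operations. The next lemma restates the duality of [3, 18].

**Lemma 1.** *We have $J(\mathbf w)\le r^*$ for all $\mathbf w$. The infimum $r^*$ is attained at a point $\mathbf c^*$, and $D_F(\mathbf c,\mathbf c^*)\le R(\mathbf c)-r^*$ for all $\mathbf c\in\mathcal X$.*

*Proof.* Expanding with (1) gives

$$R(\mathbf c)\ \ge\ \frac1W\sum_iw_iD_i(\mathbf c)=J(\mathbf w)+D_F(\mathbf c,\mathbf c(\mathbf w)),\tag{2}$$

which proves the first claim. Let $\boldsymbol\alpha$ maximize the continuous function $J$ on the probability simplex. Let $\boldsymbol\alpha'=(1-t)\boldsymbol\alpha+t\mathbf e_i$, where $0<t<1$ and $\mathbf e_i$ is the $i$-th unit vector. By the equality in (2),

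$$J(\boldsymbol\alpha)\ge J(\boldsymbol\alpha')\ge(1-t)J(\boldsymbol\alpha)+tD_i(\mathbf c(\boldsymbol\alpha')).$$

So $D_i(\mathbf c(\boldsymbol\alpha'))\le J(\boldsymbol\alpha)$. Letting $t\to0$ for each $i$ gives $R(\mathbf c(\boldsymbol\alpha))\le J(\boldsymbol\alpha)\le r^*$. Take $\mathbf c^*=\mathbf c(\boldsymbol\alpha)$ and apply (2) with $\mathbf w=\boldsymbol\alpha$. □

BBC starts at a data point. At step $t$, it moves $\nabla_F(\mathbf c)$ a fraction $1/(t+1)$ of the way to $\mathbf x_i$, where $i$ maximizes $D_i(\mathbf c)$. MBC does the same, with $i$ maximizing $\|\nabla_F(\mathbf c)-\mathbf x_i\|_2$.

## 3 Extending BC without a condition number

Our algorithms produce functional averages $\mathbf c_1,\mathbf c_2,\dots$ with durations $\lambda_1,\lambda_2,\dots>0$, and return their ordinary mean

$$\bar{\mathbf c}=\frac1\Lambda\sum_t\lambda_t\mathbf c_t,\qquad\Lambda=\sum_t\lambda_t.$$

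They store the vector $\mathbf z=\sum_t\lambda_t\boldsymbol\phi(\mathbf c_t)$, from which $\bar{\mathbf c}$ can be read. Each point has a fixed *offset* $o_i\ge0$, which is zero in the first algorithm, and a *load*

$$\ell_i=o_i+\langle\mathbf a_i,\mathbf z\rangle=o_i+\sum_t\lambda_tD_i(\mathbf c_t).$$

A *move along* $\mathbf c$ adds $\lambda\boldsymbol\phi(\mathbf c)$ to $\mathbf z$. In the analysis, we view it as a continuous process of duration $\lambda$, in which $\ell_i$ grows at rate $D_i(\mathbf c)\ge0$.

Computing all loads after every move is too slow, so we estimate them with a *tracker*. A tracker has a *unit* $q>0$, a set $\mathcal A\subseteq\{1,\dots,m\}$ of *members*, and an estimate $\hat\ell_i$ for each member. When a point becomes a member, its estimate is set to its current load.

Fix a binary tree of depth $h$ with leaves $1,\dots,m$, in which every internal node has two children. Identify a node $v$ with its set of leaves. The *debt* of $v$ is

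$$\delta_v=\sum_{i\in v\cap\mathcal A}(\ell_i-\hat\ell_i)=\Big\langle\sum_{i\in v\cap\mathcal A}\mathbf a_i,\ \mathbf z\Big\rangle+\sum_{i\in v\cap\mathcal A}(o_i-\hat\ell_i).$$

Each node stores the two sums on the right. A move changes neither sum, and any debt can be computed in $O(d)$ operations.

The tracker is *full* when the debt of the root equals $q$. A move must stop no later than this, and a full tracker must *tick*. In a tick, we walk from the root to a leaf $i$, always entering a child of largest debt, and then add $q$ to $\hat\ell_i$.

Building a tracker costs $O(md)$ operations. A tick or the insertion of a member costs $O(dh)$. The duration after which a move fills the tracker solves a linear equation, and costs $O(d)$ to find. It is infinite if the loads of the members do not grow.

**Lemma 2.** *Every tick ends at a member. At all times, including during moves, every member satisfies $|\ell_i-\hat\ell_i|\le(h+1)q$. The number of ticks is at most $1/q$ times the total load gained by points while they are members.*

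*Proof.* The debt of an internal node is the sum of the debts of its children. At a tick, the root has debt $q>0$, so every node on the walk has positive debt. In particular, the leaf is a member.

Debts start at zero. Insertions do not change them and moves do not decrease them. A tick subtracts $q$ only from positive debts. Thus $\delta_v>-q$ for all $v$ at all times, and the debt of the root stays in $[0,q]$.

The root is the disjoint union of a leaf $i$ and of the at most $h$ siblings along the path to $i$. Hence $-q<\delta_i\le q+hq$. Finally, the debt of the root equals the load gained by members minus $q$ times the number of ticks, and it is nonnegative. □

Both algorithms take their weights from a tracker of unit $q=\varepsilon/(8(h+1))$, and always move along $\mathbf c(\mathbf w)$, where

$$w_i=e^{\hat\ell_i}\ \text{ for }i\in\mathcal A,\qquad w_i=0\ \text{ otherwise}.\tag{3}$$

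A tick or an insertion changes one weight, so $\sum_iw_i\mathbf a_i$ is updated in $O(d)$ operations. Let $\hat r$ be the largest $J(\mathbf w)$ over all moves. The algorithm knows this number, and $\hat r\le r^*$ by Lemma 1.

Let $M_0$ and $M_{\rm end}$ be the initial and final values of $\max_i\ell_i$, and let $\Phi=\sum_{i=1}^me^{\ell_i}$. The part of the growth of $\ln\Phi$ that is due to non-members is

$$\Gamma=\int_0^\Lambda\frac1\Phi\sum_{i\notin\mathcal A}e^{\ell_i}D_i(\mathbf c)\,d\lambda,$$

where the integrand is evaluated along the run.

**Lemma 3.** *If $M_0+\ln m+\Gamma\le\varepsilon M_{\rm end}/4$, then $R(\bar{\mathbf c})\le(1+\varepsilon)\hat r$.*

*Proof.* By Lemma 2, members satisfy $|\ell_i-\hat\ell_i|\le\varepsilon/8$. During a move along $\mathbf c=\mathbf c(\mathbf w)$, we therefore have

$$\sum_{i\in\mathcal A}e^{\ell_i}D_i(\mathbf c)\le e^{\varepsilon/8}\sum_iw_iD_i(\mathbf c)=e^{\varepsilon/8}J(\mathbf w)\sum_iw_i\le e^{\varepsilon/4}\,\hat r\,\Phi .$$

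Since $d\Phi/d\lambda=\sum_ie^{\ell_i}D_i(\mathbf c)$, integration gives

$$M_{\rm end}\le\ln\Phi_{\rm end}\le M_0+\ln m+\Gamma+e^{\varepsilon/4}\hat r\Lambda .$$

So $(1-\varepsilon/4)M_{\rm end}\le e^{\varepsilon/4}\hat r\Lambda$. By convexity, $\Lambda D_i(\bar{\mathbf c})\le\ell_i-o_i\le M_{\rm end}$ for every $i$ at the end of the run. It follows that

$$R(\bar{\mathbf c})\le\frac{e^{\varepsilon/4}}{1-\varepsilon/4}\,\hat r\le\frac{\hat r}{(1-\varepsilon/4)^2}\le\frac{\hat r}{1-\varepsilon/2}\le(1+\varepsilon)\hat r.\qquad\square$$

### 3.1 The Tree Bădoiu-Clarkson algorithm, TBC

In the first algorithm, all points are members. As in BBC, each iteration selects one data point and moves $\nabla_F(\mathbf c)$ towards its gradient. The selection is made by a walk down the tree, and the step length is set by the weights.

> **Algorithm 1:** TBC$(\mathcal S,\varepsilon)$
>
> **Input:** data $\mathcal S$, accuracy $\varepsilon$. **Output:** center $\bar{\mathbf c}$.
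>
> 1. Set $\mathbf z\leftarrow\mathbf 0$, all $o_i\leftarrow0$, $q\leftarrow\varepsilon/(8(h+1))$ and $T\leftarrow\lceil4m\ln m/(\varepsilon q)\rceil$.
> 2. Build a tracker of unit $q$ on all points.
> 3. Repeat $T$ times:
>    - compute $\mathbf c\leftarrow\mathbf c(\mathbf w)$, with $\mathbf w$ as in (3);
>    - move along $\mathbf c$ until the tracker is full, and tick.

**Theorem 1.** *For every $F$ and $\mathcal S$, the output of TBC satisfies*

$$R(\bar{\mathbf c})\le(1+\varepsilon)\hat r\le(1+\varepsilon)r^*\qquad\text{and}\qquad D_F(\bar{\mathbf c},\mathbf c^*)\le\varepsilon r^*.\tag{4}$$

*TBC is deterministic. It uses $O(m\,\varepsilon^{-2}\log^2m)$ queries, $O(md\,\varepsilon^{-2}\log^3m)$ operations and $O(md)$ space.*

*Proof.* Each move has finite duration because $\sum_iD_i(\mathbf c)>0$, and it adds exactly $q$ to the total load. Hence $M_{\rm end}\ge Tq/m\ge4\ln m/\varepsilon$. Since $M_0=\Gamma=0$, Lemmas 3 and 1 give (4). There are $T=O(m\,\varepsilon^{-2}\log^2m)$ iterations, each with one query and $O(dh)$ operations. The tree has $2m-1$ nodes, each of size $O(d)$. □

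### 3.2 The Perturbed Bădoiu-Clarkson algorithm, PBC

Only the points whose loads are close to the maximum need precise estimates. In TBC, all $m$ points may be of this kind. Random offsets reduce their number to $O(d\log m)$, simultaneously for all values of $\mathbf z$.

Let $\Delta=\ln(8m/\varepsilon)>1$. Draw independent integers $k_i\ge0$ with $\Pr[k_i\ge j]=2^{-j}$ for $j\ge0$, and set $o_i=6\Delta k_i$.

**Lemma 4.** *With probability at least $1-1/m$, all $k_i$ are at most $2h$, and for every $\mathbf z\in\mathbb R^{d+2}$ only $O(d\log m)$ indices $i$ satisfy $\ell_i\ge\max_j\ell_j-6\Delta$.*

*Proof.* Some $k_i$ exceeds $2h$ with probability at most $m2^{-2h-1}\le1/(2m)$.

For $(\mathbf z,M)\in\mathbb R^{d+3}$, put

$$u_i=\frac{M-\langle\mathbf a_i,\mathbf z\rangle}{6\Delta},\qquad\nu_i=\big|\{j\in\{1,\dots,2h\}:u_i\ge j\}\big| .$$

The vector $\boldsymbol\nu$ is determined by which of $2hm$ fixed halfspaces contain $(\mathbf z,M)$. By the usual bound for hyperplane arrangements, it ranges over a family of at most $(2hm+1)^{d+3}$ vectors. This family does not depend on the $k_i$.

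Fix $\boldsymbol\nu$ in the family, and condition on the set $\mathcal I=\{i:k_i\ge\nu_i-1\}$. The $k_i$ remain independent, and each $i\in\mathcal I$ has $k_i\ge\nu_i+1$ with probability at least $1/4$. Hence

$$\Pr\big[\,|\mathcal I|\ge s\ \text{ and }\ k_i\le\nu_i\text{ for all }i\,\big]\le e^{-s/4}.$$

Take $s=4(d+3)\ln(2hm+1)+4\ln(2m)=O(d\log m)$. With probability at least $1-1/(2m)$, this event occurs for no $\boldsymbol\nu$ in the family.

Suppose that this is so, and that all $k_i\le2h$. Given $\mathbf z$, take $M=\max_j\ell_j$. Then $k_i\le u_i$, and so $k_i\le\nu_i$, for all $i$. Therefore $|\mathcal I|<s$. Any $i$ with $\ell_i\ge M-6\Delta$ has $k_i\ge u_i-1\ge\nu_i-1$, and thus lies in $\mathcal I$. □

PBC works in epochs, with two trackers that share the vector $\mathbf z$. A *coarse* tracker, with estimates $\tilde\ell_i$, watches all points. A *fine* tracker, with members $\mathcal A$ and estimates $\hat\ell_i$, supplies the weights (3).

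> **Algorithm 2:** PBC$(\mathcal S,\varepsilon)$
>
> **Input:** data $\mathcal S$, accuracy $\varepsilon$. **Output:** center $\bar{\mathbf c}$.
>
> 1. Draw the offsets. Set $\mathbf z\leftarrow\mathbf 0$ and $B\leftarrow8(\max_io_i+\ln m)/\varepsilon$.
> 2. Compute all loads and set $M\leftarrow\max_i\ell_i$. If $M\ge B$, stop. Otherwise a new epoch starts.
> 3. Build a coarse tracker of unit $\Delta/(h+1)$ on all points, and a fine tracker of unit $\varepsilon/(8(h+1))$ on $\mathcal A=\{i:\ell_i\ge M-2\Delta\}$.
> 4. While $\max_{i\in\mathcal A}\hat\ell_i<M+2\Delta$:
>    - set $\mathbf c\leftarrow\mathbf c(\mathbf w)$, with a new query only if $\mathbf w$ has changed;
>    - move along $\mathbf c$ until a tracker is full, and tick each full tracker;
>    - if this raised $\tilde\ell_i$ to at least $M-2\Delta$ for some $i\notin\mathcal A$, insert $i$ in the fine tracker.
> 5. Go to step 2.

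**Theorem 2.** *For every $F$ and $\mathcal S$, and every outcome of the offsets, PBC stops and its output satisfies (4). With probability at least $1-1/m$, it uses at most*

$$Q=O\big(\min\{m,\,d\log m\}\ \varepsilon^{-2}\log^2m\,\log(m/\varepsilon)\big)$$

*queries and $O(md\,\varepsilon^{-1}\log^3m+Qd\log m)$ operations.*

*Proof.* Consider an epoch that starts with maximal load $M$. By Lemma 2, coarse estimates are within $\Delta$ of the loads, and fine estimates are within $\varepsilon/8\le\Delta$. Loads never decrease, and they change only during moves. Hence, throughout the epoch,

$$\ell_i<M-\Delta\ \text{ for }i\notin\mathcal A,\qquad M-3\Delta\le\ell_i\le M+3\Delta\ \text{ for }i\in\mathcal A.\tag{5}$$

Each move has finite duration, because the coarse tracker contains all points, and it is followed by a tick. By (5) and Lemma 2 there are finitely many ticks, so the epoch ends. At that time some $\hat\ell_i$ is at least $M+2\Delta$. The new maximal load $M'$ therefore satisfies

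$$M+\Delta\le M'\le M+3\Delta.\tag{6}$$

So PBC stops after $E\le M_{\rm end}/\Delta$ epochs, with $B\le M_{\rm end}\le B+3\Delta$.

We now bound $\Gamma$. During an epoch, $\Phi\ge e^M$. Each point is a non-member only during an initial part of the epoch, and by (5), $e^{\ell_i}$ grows by at most $e^{M-\Delta}$ in that part. The epoch thus adds at most $me^{-\Delta}=\varepsilon/8$ to $\Gamma$. This gives $\Gamma\le\varepsilon E/8\le\varepsilon M_{\rm end}/8$. Also, $M_0+\ln m=\varepsilon B/8\le\varepsilon M_{\rm end}/8$. Lemmas 3 and 1 yield (4).

For the cost, assume the event of Lemma 4. Then $M_0\le12h\Delta$, so $M_{\rm end}=O(h\Delta/\varepsilon)$ and $E=O(h/\varepsilon)$. Steps 2 and 3 cost $O(mdh/\varepsilon)$ in total.

The total load gained in the whole run is at most $mM_{\rm end}$. By Lemma 2, there are $O(mh^2/\varepsilon)$ coarse ticks.

By (5) and (6), every member of $\mathcal A$ ends its epoch with load at least $M'-6\Delta$. Lemma 4 holds for all $\mathbf z$, so the final size of $\mathcal A$ in each epoch is at most some $N=O(\min\{m,d\log m\})$. By (5), each point gains at most $6\Delta$ in an epoch while it is a member. The whole run therefore has at most $NE$ insertions and $O(EN\Delta h/\varepsilon)=O(Nh^2\Delta/\varepsilon^2)$ fine ticks.

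A query is made only at the start of an epoch, after an insertion or after a fine tick. This gives $Q$. There are no more moves than ticks, and each move, tick or insertion costs $O(dh)$. This gives the number of operations. □

## 4 Worst-case results

### 4.1 BBC and MBC

No iteration count depending only on $m$, $d$ and $\varepsilon$ gives (4) for the algorithms of [18], even for the Kullback-Leibler divergence.

**Lemma 5.** *For every $T$ and every $\rho<2$, there are two Bernoulli distributions on which the first $T$ iterates of BBC and of MBC, for the Kullback-Leibler divergence, all have $R(c)>\rho r^*$.*

*Proof.* Let $F(c)=c\ln c+(1-c)\ln(1-c)$ on $(0,1)$. Choose an irrational $\theta\in(0,1/2)$ with $1/(1-\theta)>\rho$. Take the two points with gradients $x_1=-\theta K$ and $x_2=(1-\theta)K$, and let $K\to\infty$. Since $F$ is bounded and $b_i=\ln(1+e^{x_i})$, we have, uniformly in $c$,

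$$D_1(c)=\theta Kc+O(1),\qquad D_2(c)=(1-\theta)K(1-c)+O(1).$$

Thus $r^*=\theta(1-\theta)K+O(1)$. Each iterate has gradient $(j/t-\theta)K$ for some integers $0\le j\le t\le T$. As $\theta$ is irrational, the iterate is within $o(1)$ of $0$ or of $1$. So $R(c)\ge(\theta-o(1))K$, and the ratio is at least $1/(1-\theta)-o(1)$. □

### 4.2 Arbitrary algorithms

BC computes a number of centers that depends only on $\varepsilon$, whereas PBC computes about $\min\{m,d\}$ of them for fixed $\varepsilon$. The next theorem shows that this increase is necessary. It applies to every algorithm that learns about $F$ as described in Section 2, with no limit on its operations or on the form of its output. The proof uses a locally smoothed maximum of affine functions, a standard device in oracle lower bounds [12].

**Theorem 3.** *Let $n=\min\{m,d-1\}$, $0\le T\le n-2$ and $0<\rho<n/(T+2)$. For every randomized algorithm making at most $T$ queries, there are a strongly convex $F:\mathbb R^d\to\mathbb R$ with Lipschitz gradient, and $m$ points, for which the output $\mathbf c$ satisfies $R(\mathbf c)>\rho r^*$ with probability at least $0.99$.*

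*Proof.* Put $\zeta=1/(T+2)$. Choose $\theta>0$ with $\rho(1/n+3\theta)<\zeta$. Let $0<\tau\le\min\{1,\theta/5\}$, to be taken small at the end. Number the coordinates from $0$.

*The instance.* Draw independently $\sigma_1,\dots,\sigma_n$ uniform in $[-1,1]$ and $\beta_3,\dots,\beta_n$ uniform in $[\theta,2\theta]$. Set $\beta_1=\beta_2=0$ and $\mathbf p_j=\sigma_j\mathbf e_0-\mathbf e_j$. Call the function $\langle\mathbf p_j,\cdot\rangle-\beta_j$ *piece* $j$, and let $g$ be the maximum of the $n$ pieces. Define

$$G(\mathbf y)=\min_{\mathbf u}\Big(g(\mathbf u)+\frac{\|\mathbf y-\mathbf u\|_2^2}{2\tau}\Big)+\frac\tau2\|\mathbf y\|_2^2.\tag{7}$$

The function $G$ is strongly convex with Lipschitz gradient, and so is its convex conjugate $F$. We have $\nabla_F^{-1}=\nabla_G$, and a query at $\mathbf y$ reveals exactly $G(\mathbf y)$ and $\nabla_G(\mathbf y)$. The data are $\mathbf s_i=\nabla_G(\mathbf e_i)$ for $1\le i\le n$, with repetitions if $m>n$.

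Since $g$ is $\sqrt2$-Lipschitz, the minimum in (7) lies between $g(\mathbf y)-\tau$ and $g(\mathbf y)$. As $g(\mathbf e_i)=0$, we get

$$D_i(\mathbf c)=F(\mathbf c)-c_i+G(\mathbf e_i),\qquad|G(\mathbf e_i)|\le\tau/2.\tag{8}$$

Let $\bar{\mathbf p}$ be the mean of the $\mathbf p_j$. Then $G(\mathbf y)\ge\langle\bar{\mathbf p},\mathbf y\rangle-2\theta-\tau$ for all $\mathbf y$, so $F(\bar{\mathbf p})\le2\theta+\tau$. By (8),

$$r^*\le R(\bar{\mathbf p})\le1/n+3\theta.\tag{9}$$

*Locality.* The minimizer $\mathbf u$ in (7) lies within $\sqrt2\tau$ of $\mathbf y$, and this remains true if some pieces are deleted. On that ball, each piece differs by at most $2\tau$ from its value at $\mathbf y$. So deleting pieces whose value at $\mathbf y$ is below $g(\mathbf y)-4\tau$ changes neither $G(\mathbf y)$ nor $\nabla_G(\mathbf y)=(\mathbf y-\mathbf u)/\tau+\tau\mathbf y$. In particular, the input depends only on pieces 1 and 2.

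*Each query meets one new piece.* Fix the coins of the algorithm, and assume that it makes exactly $T$ queries. Extend its behavior arbitrarily to inconsistent answers. For each sequence $\pi=(j_1,\dots,j_T)$ of distinct indices in $\{3,\dots,n\}$, consider the *simulated run* in which query $t$ is answered using only pieces $1,2,j_1,\dots,j_t$. Its $t$-th query point depends only on pieces $1,2,j_1,\dots,j_{t-1}$. Its output depends only on the pieces in $\mathcal V_\pi=\{1,2,j_1,\dots,j_T\}$. Let $\mathcal U_\pi=\{1,\dots,n\}\setminus\mathcal V_\pi$. Consider two properties of this run.

(a) For each $t$, the values at the $t$-th query point of any two pieces outside $\{1,2,j_1,\dots,j_{t-1}\}$ differ by more than $4\tau$.

(b) The output $\mathbf c$ satisfies $|\xi|\ge\tau^{1/4}|c_j|$ for all $j\in\mathcal U_\pi$, where $\xi=c_0+\sum_{j=1}^n\sigma_jc_j$.

For a given $t$ and a given pair of pieces, the failure of (a) confines an independent $\beta_j$ to an interval of length $8\tau$. For (b), take $j\in\mathcal U_\pi$ with $|c_j|$ largest. Given all the other variables, failure confines $\sigma_j$ to an interval of length $2\tau^{1/4}$. So (a) and (b) hold for all $\pi$, except with probability at most

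$$n^T\big(8Tn^2\tau/\theta+\tau^{1/4}\big).\tag{10}$$

Suppose that they hold. In the true run, let $j_t$ be the highest piece at the $t$-th query point among those outside $\{1,2,j_1,\dots,j_{t-1}\}$. By (a), locality and induction on $t$, the true run is the simulated run of this sequence $\pi$. Its output $\mathbf c$ therefore satisfies (b).

*The radius of the output.* Let $\omega=\pm n\tau^{-1/4}$, with the sign of $\xi$. Define $\mathbf y$ by $y_0=\omega$, by $y_j=\sigma_j\omega+\zeta$ for $1\le j\le n$, and by zeros elsewhere. Then $\langle\mathbf p_j,\mathbf y\rangle=-\zeta$ for all $j$, so $G(\mathbf y)\le-\zeta+O(n^3\sqrt\tau)$. Hence

$$F(\mathbf c)\ge\langle\mathbf c,\mathbf y\rangle-G(\mathbf y)\ge\omega\xi+\zeta\sum_{j=1}^nc_j+\zeta-O(n^3\sqrt\tau).$$

We average (8) over the $1/\zeta$ indices of $\mathcal V_\pi$, and then use (b):

$$R(\mathbf c)\ge\zeta+\omega\xi+\zeta\sum_{j\in\mathcal U_\pi}c_j-O(n^3\sqrt\tau)\ge\zeta-O(n^3\sqrt\tau).$$

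For $\tau$ small enough, independently of the coins, this exceeds $\rho r^*$ by (9), and (10) is below $0.01$. Averaging over the coins gives one instance with the stated property. □

Any constant ratio thus requires $\Omega(\min\{m,d\})$ queries. For fixed $\varepsilon$, the query count of PBC is optimal up to logarithms. A method that scans all the data once per query, as BBC does, needs $\Omega(md\min\{m,d\})$ operations.

## 5 Conclusion

The SEBB can be approximated within $1+\varepsilon$ in nearly linear time, in every dimension, with bounds that involve neither the curvature of $F$ nor the position of the data.

The same holds for the dual balls $\{\mathbf x:D_F(\mathbf x,\mathbf c)\le r\}$, which [18] considers for divergences convex in both arguments. That restriction is not needed. The conjugate $F^*$ satisfies the assumptions of Section 2 on $\nabla_F(\mathcal X)$, and $D_F(\mathbf s_i,\mathbf c)=D_{F^*}(\nabla_F(\mathbf c),\mathbf x_i)$. It suffices to run TBC or PBC with $F^*$ on the points $\mathbf x_i$, and to apply $\nabla_F^{-1}$ to the output. Each query then evaluates $F$ and $\nabla_F$ at a weighted arithmetic mean of the data.

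Our bounds count exact real operations, and we have not analyzed rounding errors. We also leave open whether $\tilde O(md/\varepsilon)$ operations suffice for every divergence when $m<d/\varepsilon$.
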